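# All-Pairs Min-Cut in Nearly Planar and Bounded-Genus Directed Networks

Claude

*Autonomous unpublished manuscript*

Algorithms are given that compute the value of a min-cut for every ordered pair of vertices of a directed network with $n$ vertices and integer capacities at most $U$. If the network becomes planar when a fixed number of vertices are deleted, the expected time is $\tilde O(n^2)$, which is optimal up to factors polylogarithmic in $nU$. If the network embeds in a fixed surface, the expected time is $\tilde O(n^{7/3})$. For both classes, the best earlier bound known to us for general capacities is the cubic one obtained by treating each pair separately. The two bounds extend to clique-sums of such networks, with a fixed number of additional vertices in each summand, provided that the decomposition is supplied. The main tool is a structural result: after a suitable reweighting, the min-cuts of a directed network on a surface are determined by homology modulo a constant. Consequently, the outside of a connected region with $k$ leaving edges can be summarized exactly by $O(k^2)$ numbers.

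## 1. INTRODUCTION

Minimum cuts measure how much can be sent from one point of a network to another. In a directed network, an *$s$-$t$ cut* is a set of vertices that contains $s$ and not $t$, and its capacity is the total capacity of the edges that leave it. The *all-pairs min-cut* (APMC) problem asks for the least capacity of an $s$-$t$ cut for all ordered pairs $s\ne t$.

For undirected networks the answers are encoded by a Gomory–Hu tree [14], which can be built in near-linear time on any fixed surface [6]. Directed networks have no such tree. Moreover, sparsity alone does not help: under the Strong Exponential Time Hypothesis, the APMC problem on sparse directed networks requires $n^{3-o(1)}$ time [20]. One therefore wants to know which structural properties make the problem easier than $n^2$ separate max-flow computations.

Arikati, Chaudhuri, and Zaroliagis [2] considered three such properties: bounded tree-width, planarity, and embeddability in a surface. For bounded tree-width they obtained the optimal time $O(n^2)$. For the other two they obtained $O(n^2+\gamma^3\log\gamma)$ and $O(n^2+\gamma^4\log\gamma)$. Here $\gamma$, the number of hammocks, is $\Theta(n)$ already for a grid. Łącki, Nussbaum, Sankowski, and Wulff-Nilsen [21] later solved the planar case in $O(n^2\log^3 n)$ time, and Karczmarz [18] gave max-flow oracles for planar networks. For unit capacities and maximum degree $\Delta$, an algebraic algorithm of Cheung, Lau, and Leung [10] takes $O(\Delta^{\omega-2}n^{\omega/2+1})$ time on networks with small separators, where $\omega$ is the matrix multiplication exponent.

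With general capacities, we know of no truly subcubic algorithm for a planar network with one additional vertex, or for a network on the torus. The max-flow algorithms of [7, 9] give $\tilde O(n^3)$. Throughout, capacities are integers at most $U$, and $\tilde O$ hides factors polylogarithmic in $nU$.

We treat all of these classes together. A *$(g,a)$-decomposition*, defined in Section 2.2, presents a network as a clique-sum of graphs, each of which embeds in a surface of Euler genus at most $g$ after the deletion of at most $a$ vertices. Our main result (Theorem 6.1) is that, for fixed $g$ and $a$ and given such a decomposition, the APMC problem can be solved in expected time

$$T_g(n)=\begin{cases}\tilde O(n^2)&\text{if } g\le 1,\\ \tilde O(n^{7/3})&\text{if } g\ge 2.\end{cases}$$

The answers are exact and always correct. Up to logarithmic factors, the first bound contains the results for bounded tree-width and planar networks with integer capacities. The exponent of $n$ in the second bound does not depend on the genus.

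No decomposition has to be supplied if the network is planar after the deletion of $a$ vertices, or if it has bounded genus (Corollary 6.1). By a theorem of Thilikos and Wiederrecht [24], decompositions with bounded $g$ and $a$ exist in every class that excludes a minor of a shallow vortex grid, for instance in the $K_7$-minor-free graphs. Their construction depends only on the underlying graph, but it takes $O(n^3)$ time, which our bounds do not include.

The algorithm visits all pairs of regions of a recursive division. For each pair it keeps a summary of the rest of the network, called a *sketch*. The difficulty is to keep sketches small. A cut of an embedded network is a union of dual cycles whose total homology class is zero. For undirected networks it suffices to record homology modulo 2 [8]. For directed networks this fails, since a cycle may be far cheaper than its reverse, and the number of integer homology classes is unbounded.

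We show that the lengths can be shifted so that each class costs about as much as its opposite. After this shift, homology modulo a constant $N$ suffices (Lemma 4.1). A solution whose class is wrong by a multiple of $N$ falls apart into $N$ levels, and $N-1$ of them can be traded for one cheaper correction.

Several ingredients come from earlier work. Summarizing the outside of a pair of regions, and composing tables along a tree decomposition, follow [2, 16]. Describing a planar region by dual distances between its boundary faces follows [7, 12, 21]. Supplies are absorbed into dual lengths as in Miller and Naor [22], and our removal of unroutable supply is related to [7]. Optimizing over homology classes with the ellipsoid method is due to Chambers, Erickson, and Nayyeri [9], and shortest paths in a homology cover are used in [8]. To our knowledge, the reduction of directed cuts to a constant modulus is new.

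Sections 3 and 4 develop sketches, Section 5 treats embedded networks, and Section 6 treats general decompositions.

## 2. PRELIMINARIES

Constants, including the exponents hidden by $\tilde O$, may depend on $g$ and $a$. All running times are expected times.

### 2.1. *Cut Tables*

A *network* is an undirected graph $G=(V,E)$ in which each edge consists of two opposite *darts* $e$ and $\operatorname{rev}(e)$. Each dart has an integer capacity $c(e)\ge0$. We also give each vertex an integer *bias* $b(v)$, of either sign. Biases are zero in the input, and will account for edges to deleted vertices. For $S\subseteq V$ let

$$F(S)=\sum_{e\text{ leaves }S}c(e)+\sum_{v\in S}b(v).$$

For a set $Q$ of *terminals*, the *cut table* at $Q$ is the function

$$F_Q(X)=\min\{F(S): S\cap Q=X\},\qquad X\subseteq Q.$$

Both $F$ and $F_Q$ are submodular. We write $1_X$ for the indicator function of $X$, and we extend $F$ to functions $p:V\to\mathbb R$ by

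$$F(p)=\sum_{e=(u,v)}c(e)\max\{p(u)-p(v),0\}+\sum_v b(v)p(v).$$

The bias is *$Q$-balanced* if $F_Q(\emptyset)=0$ and $F_Q(Q)=F(V)$. Every bias is $V$-balanced. Changing the bias of a terminal does not affect the property.

**LEMMA 2.1.** *If $b$ is $Q$-balanced, $X\subseteq Q$, and $p=1_X$ on $Q$, then $F(p)\ge F_Q(X)$.*

*Proof.* Let $S_\tau=\{v:p(v)>\tau\}$. Considering each dart and each vertex separately gives

$$F(p)=\int_{-\infty}^0\bigl(F(S_\tau)-F(V)\bigr)\,d\tau+\int_0^\infty F(S_\tau)\,d\tau .$$

The set $S_\tau\cap Q$ equals $Q$ for $\tau<0$ and is empty for $\tau\ge1$, so the integrands are nonnegative in these ranges. For $0\le\tau<1$ it equals $X$. ∎

The next lemma removes a terminal while preserving balance.

**LEMMA 2.2.** *Let $b$ be $Q$-balanced, let $v\in Q$, and let $Q'=Q-v$. Put $\mu^+=F_Q(\{v\})$ and $\mu^-=F_Q(Q')-F(V)$. At most one of these numbers is negative. Let $\beta=-\mu^+$ if $\mu^+<0$, let $\beta=\mu^-$ if $\mu^-<0$, and let $\beta=0$ otherwise. If $\beta$ is added to $b(v)$, the bias becomes $Q'$-balanced, and every entry of the cut table at $Q'$ increases by $\max\{\beta,0\}$.*

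*Proof.* For $X\subseteq Q'$ let $m(X)=F_Q(X+v)-F_Q(X)$. Submodularity and balance give

$$-\mu^-=m(Q')\le m(X)\le m(\emptyset)=\mu^+ .$$

Hence $\mu^++\mu^-\ge0$. The change replaces $\mu^+$ and $\mu^-$ by $\mu^++\beta$ and $\mu^--\beta$, which are both nonnegative. Together with $Q$-balance, this says that the new bias is $Q'$-balanced.

The entry for $X$ of the table at $Q'$ changes from $F_Q(X)+\min\{0,m(X)\}$ to $F_Q(X)+\min\{0,m(X)+\beta\}$. If $\beta>0$, then $m(X)\le-\beta$ and the entry increases by $\beta$. If $\beta<0$, then $m(X)\ge-\beta$ and the entry is unchanged. ∎

### 2.2. *Surfaces and Decompositions*

The sphere has Euler genus 0, the projective plane has Euler genus 1, and the torus has Euler genus 2. An embedding is *cellular* if every face is a disk.

Let $G$ be cellularly embedded in an orientable surface of Euler genus $g$. The *dual* $G^*$ is the directed graph whose vertices are the faces. Each dart is regarded as an arc of $G^*$ from the face on its left to the face on its right. In linear time we can find closed walks $W_1,\dots,W_g$ in $G$ such that every closed walk, viewed as a signed sum of edges, is an integer combination of these and the facial walks [11].

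Consider a tree decomposition with bags $B_j$. The *adhesion set* of adjacent nodes $j,k$ is $A_{jk}=B_j\cap B_k$. A *$(g,a)$-decomposition* is a tree decomposition with $O(n)$ nodes, together with the following data for each node $j$:

- a set of at most $a$ vertices of $B_j$, called *apices*;
- a simple graph $H_j$ on the other vertices of $B_j$, embedded in a surface of Euler genus at most $g$.

The graph $H_j$ must contain every edge of $G$ between its vertices, and the non-apex vertices of each $A_{jk}$ must form a clique in $H_j$. Thus adhesion sets have constant size and $\sum_j|B_j|=O(n)$. Bounded tree-width is the case in which all vertices are apices.

### 2.3. *Linear Programs in Fixed Dimension*

Let $D$ be a directed graph whose arcs have rational *lengths* $\ell(e)$ and *labels* $h(e)\in\mathbb Z^d$, where $d$ is constant. A *circulation* is a nonnegative real function on the arcs that is conserved at every vertex. Lengths and labels extend linearly to walks and circulations.

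For $\theta\in\mathbb R^d$ put $\ell_\theta=\ell-\theta\cdot h$. Let $\Theta(D)$ be the polyhedron of all $\theta$ for which no cycle is negative under $\ell_\theta$. If some circulation has label $y$, then linear programming duality gives

$$\min\{\ell(z): z\text{ a circulation},\ h(z)=y\}=\max\{\theta\cdot y:\theta\in\Theta(D)\}. \tag{1}$$

Both sides are $-\infty$ when $\Theta(D)$ is empty.

*Fact 2.1.* Suppose that $D$ has $m$ arcs and that all numbers, written over a common denominator, have $\tilde O(1)$ bits. Then a linear function can be maximized over $\Theta(D)$, or over its intersection with a given subspace, in $\tilde O(m)$ time.

Indeed, the ellipsoid method optimizes exactly over a rational polyhedron, using a number of separation calls that is polynomial in the dimension and in the bit lengths of the objective and of one constraint [15]. Here each call is a search for a negative cycle, which takes $\tilde O(m)$ expected time [4]. This is our only use of randomness.

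Put $\kappa=(d+1)2^{d+1}$. A point $\theta$ of a convex set $K\subseteq\mathbb R^d$ is *central* if $\theta-(\theta'-\theta)/\kappa\in K$ for all $\theta'\in K$. The following rounding argument is standard; compare the barycentric spanners of [3].

**LEMMA 2.3.** *A central point of a nonempty polytope $K\subseteq\mathbb R^d$ can be found with $O(d^2+1)$ linear optimizations over $K$.*

*Proof.* For $i=1,2,\dots$, choose a linear function $\phi_i$ that vanishes on $w_1,\dots,w_{i-1}$ and is not constant on $K$. It suffices to try a basis of the functions that vanish on these vectors. Let $u_i$ minimize and $v_i$ maximize $\phi_i$ on $K$, and put $w_i=v_i-u_i$.

The process stops after $m\le d$ steps, and then $w_1,\dots,w_m$ span all differences of points of $K$. If $m=0$, then $K$ is a single point. Otherwise let $\theta$ be the average of the $2m$ points found. Then $\theta\pm w_i/(2m)\in K$ for every $i$.

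Let $\theta'\in K$ and write $\theta'-\theta=\sum_i\alpha_iw_i$. Every difference $w$ of two points of $K$ satisfies $|\phi_i(w)|\le\phi_i(w_i)$. Applying $\phi_i$ therefore gives $|\alpha_i|\le1+\sum_{j>i}|\alpha_j|$, so $\sum_i|\alpha_i|<2^m$. Hence $\theta-(\theta'-\theta)/\kappa$ lies in the convex hull of the points $\theta\pm w_i/(2m)$. ∎

### 2.4. *Connected Divisions*

We need a version of Frederickson's divisions [13] whose regions are connected and nested.

**LEMMA 2.4.** *Let $H$ be a connected $n$-vertex graph of bounded degree and bounded Euler genus, and let $r^*$ be the least power of 4 that is at least $n$. In $\tilde O(n^{3/2})$ time we can find partitions $\mathcal P_r$ of its vertices, for $r=1,4,\dots,r^*$, with the following properties. The partition $\mathcal P_{r^*}$ has one part, and $\mathcal P_r$ refines $\mathcal P_{4r}$. There are $O(n/r)$ parts in $\mathcal P_r$, and each is connected, has $O(r)$ vertices, and has $O(\sqrt r)$ leaving edges.*

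*Proof.* We first show that every connected $m$-vertex subgraph has a spanning tree whose fundamental cuts contain at most $\sigma\sqrt m$ edges each, for a constant $\sigma$. By the separator theorem [1], in $O(m^{3/2})$ time we can delete $O(\sqrt m)$ edges so that each component has at most $\max\{1,2m/3\}$ vertices. Build trees in the components recursively, and join them by deleted edges. A fundamental cut of the result consists of deleted edges and at most one fundamental cut of a component. Summing a geometric series gives the claim.

Let $\Delta$ be the maximum degree, let $L=\Delta+2$, and let $B=\max\{\Delta,16\sigma\sqrt L\}$. We maintain that the parts of $\mathcal P_r$ have at most $Lr$ vertices and at most $2LB\sqrt r$ leaving edges.

To divide $R\in\mathcal P_{4r}$, give each $v\in R$ the weight $1/r+\delta(v)/(B\sqrt r)\le2$, where $\delta(v)$ counts the edges at $v$ that leave $R$. The total weight $w(R)$ is at most $8L$. Root a spanning tree of the kind above, and repeatedly cut off a deepest proper subtree of weight at least 1. This makes at most $w(R)$ cuts and leaves parts of weight at most $L$.

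Each part therefore has at most $Lr$ vertices and inherits at most $LB\sqrt r$ leaving edges. An edge between two new parts lies in the fundamental cut of one of the tree edges that were cut. The number of such edges is thus at most $2\sigma\sqrt{Lr}\,w(R)\le LB\sqrt r$, and the invariant is preserved.

Let $\lambda_r$ be the total number of leaving edges of the parts of $\mathcal P_r$. The number of cuts made in forming $\mathcal P_r$ is at most $n/r+\lambda_{4r}/(B\sqrt r)$. Therefore

$$\lambda_r\le\tfrac54\lambda_{4r}+4\sigma\sqrt L\,n/\sqrt r,$$

which gives $\lambda_r=O(n/\sqrt r)$. So $O(n/r)$ cuts are made at this level, and summing over the coarser levels bounds the number of parts. ∎

## 3. SKETCHES OF EMBEDDED NETWORKS

In this section and the next, $G$ is a connected network of bounded degree, cellularly embedded in an orientable surface of Euler genus $g$. The terminal set $Q$ is nonempty, $G[Q]$ has $O(1)$ components, and the bias is $Q$-balanced. A dart is *inner* if both of its ends are in $Q$, and *outer* otherwise. We first express the cut table by circulations in $G^*$, and then replace the outer darts by a collection of walks.

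### 3.1. *Cuts as Circulations*

Let $\varepsilon=1/(|E|+1)$, and define $F^\varepsilon$ like $F$ with every capacity increased by $\varepsilon$. The bias is $Q$-balanced for $F^\varepsilon$ too, and $F_Q=\lfloor F_Q^\varepsilon\rfloor$.

For a function $z\ge0$ on the darts, put $\bar z(e)=z(e)-z(\operatorname{rev}(e))$. For a walk $W$ in $G$, let $\bar z(W)$ be the sum of $\bar z$ along $W$. Then $z$ is a circulation in $G^*$ exactly when $\bar z(W)=0$ for every facial walk $W$.

For $X\subseteq Q$, call $z$ an *$X$-circulation* if there is a function $p:V\to\mathbb R$ such that $p=1_X$ on $Q$ and $\bar z(u,v)=p(u)-p(v)$ for all darts $(u,v)$. Such a $p$ is unique, and we define

$$\operatorname{cost}(z)=\sum_e(c(e)+\varepsilon)z(e)+\sum_vb(v)p(v).$$

An $X$-circulation of least cost is *optimal*.

**LEMMA 3.1.** *An optimal $X$-circulation has cost $F^\varepsilon_Q(X)$. It equals 1 on the darts from $X$ to $Q-X$ and 0 on the other inner darts. Every nonzero $\emptyset$-circulation has positive cost.*

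*Proof.* We have $z(u,v)\ge\max\{p(u)-p(v),0\}$. Hence $\operatorname{cost}(z)\ge F^\varepsilon(p)$, with equality only if equality holds for every dart. Lemma 2.1 gives $F^\varepsilon(p)\ge F^\varepsilon_Q(X)$. The indicator of the darts leaving a minimizing set attains this bound, which proves the first two claims. For $X=\emptyset$ we have $\operatorname{cost}(z)\ge F(p)+\varepsilon\sum_ez(e)$, and $F(p)\ge0$ by Lemma 2.1. ∎

To recognize $X$-circulations without referring to $p$, we use a *frame*, which consists of the following:

- *roots* $q_0,\dots,q_\nu\in Q$, where $\nu=O(1)$, with at least one root in each component of $G[Q]$;
- for $1\le i\le\nu$, a walk $W_{g+i}$ in $G$ from $q_i$ to $q_0$;
- an integer function $f$ on the darts, with $f(\operatorname{rev}(e))=-f(e)$, whose sum over the darts leaving $v$ is $b(v)$ for every $v\ne q_0$.

A spanning tree yields a frame in linear time. Let $d=g+\nu$. The *length* of a dart is $\ell(e)=c(e)+\varepsilon+f(e)$. Its *label* $h(e)\in\mathbb Z^d$ records its signed multiplicities in $W_1,\dots,W_d$, so that $h(z)=(\bar z(W_1),\dots,\bar z(W_d))$.

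Let $h_X$ be the vector whose first $g$ coordinates are zero and whose coordinate $g+i$ is $1_X(q_i)-1_X(q_0)$. For an $X$-circulation, summation by parts gives $\sum_ef(e)z(e)=\sum_vb(v)(p(v)-p(q_0))$. Consequently,

$$h(z)=h_X,\qquad \ell(z)=\operatorname{cost}(z)-1_X(q_0)F(V). \tag{2}$$

**LEMMA 3.2.** *Let $z$ be a circulation in $G^*$. Suppose that every terminal is joined to a root by a path of inner darts $(u,v)$ with $\bar z(u,v)=1_X(u)-1_X(v)$.*

(i) *If $h(z)=h_X$, then $z$ is an $X$-circulation.*

(ii) *If $z$ is integral and $h(z)\equiv h_X\pmod N$, then there is a function $p:V\to\mathbb Z$ such that, modulo $N$, $p\equiv1_X$ on $Q$ and $\bar z(u,v)\equiv p(u)-p(v)$ for all darts.*

*Proof.* In case (i), $\bar z$ vanishes on the facial walks and on $W_1,\dots,W_g$, and hence on all closed walks. So $\bar z(u,v)=p(u)-p(v)$ for some $p$, which we normalize by $p(q_0)=1_X(q_0)$. The remaining coordinates of the label give $p=1_X$ on the roots. The paths in the hypothesis extend this to $Q$. Case (ii) is the same argument modulo $N$. ∎

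### 3.2. *Sketches*

A *sketch* for $Q$ is a collection of walks in $G^*$, using only outer darts, with the following property: for every $X\subseteq Q$, some optimal $X$-circulation is a sum of inner darts and walks of the collection, repetitions being allowed. Its *size* is the number of walks. For $Q=V$, the empty collection is a sketch.

The definition does not involve the frame. A sketch also remains a sketch when the bias of a terminal changes, because the costs of all $X$-circulations change by the same amount.

We store each walk as a single arc, with its endpoints, length, and label. We also store $G[Q]$, the lengths and labels of the inner darts, the roots, and $F(V)$. For now we assume that all numbers have $\tilde O(1)$ bits; this is verified in Section 5.

**LEMMA 3.3.** *Given a sketch of size $m$, we can pass to a frame with other roots, or change the bias of a terminal, in $\tilde O(m+|Q|)$ time. Either operation transforms the vectors $(\ell(e),h(e))$ of all outer darts by one linear map.*

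*Proof.* Any two terminals can be joined by a walk of the following form: a path in $G[Q]$ to an old root, the old walk from that root to $q_0$, a reversed old walk, and another path in $G[Q]$. Some of these parts may be empty. The signed multiplicity of an outer dart in this walk is a fixed linear function of its old label.

Use such walks for the new roots. To add $\beta$ to $b(v)$, add to $f$ a flow of $\beta$ units along such a walk from $v$ to $q_0$. To replace $q_0$ by $q_0'$, add $F(V)$ units along such a walk from $q_0$ to $q_0'$. Each stored arc and each inner dart is updated with $O(1)$ arithmetic operations. ∎

**LEMMA 3.4.** *Given a sketch of size $m$ and a set $X\subseteq Q$ for which $G[X]$ and $G[Q-X]$ have $O(1)$ components, we can compute $F_Q^\varepsilon(X)$ and $F_Q(X)$ in $\tilde O(m+|Q|)$ time.*

*Proof.* Pass temporarily to a frame with a root in each component of $G[X]$ and of $G[Q-X]$. Let $D$ consist of the arcs of the sketch and the darts between $X$ and $Q-X$.

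A circulation in $D$ with label $h_X$ expands to a circulation in $G^*$, which is an $X$-circulation by Lemma 3.2(i). By Lemma 3.1 and the definition of a sketch, some optimal $X$-circulation arises in this way. So (1) and Fact 2.1 give the length of an optimal $X$-circulation, and (2) gives its cost. ∎

**LEMMA 3.5.** *Let $v$ be a terminal that is not a root, and suppose that every component of $G[Q-v]$ contains a root. Given a sketch of size $m$ for $Q$, in $\tilde O(m+|Q|)$ time we can change $b(v)$ as in Lemma 2.2 and obtain a sketch for $Q-v$. The new sketch consists of the old one and the formerly inner darts at $v$.*

*Proof.* Compute $\mu^+$ and $\mu^-$ by Lemma 3.4, and change the bias by Lemma 3.3. From now on use the new bias, which is balanced for both $Q$ and $Q-v$.

Given $X'\subseteq Q-v$, choose $X\in\{X',X'+v\}$ with $F_Q^\varepsilon(X)=F^\varepsilon_{Q-v}(X')$. The optimal $X$-circulation supplied by the old sketch is also an $X'$-circulation for $Q-v$, with the same cost. It is optimal by Lemma 3.1, and it has the required form. ∎

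We call this operation *releasing* $v$.

## 4. SMALL SKETCHES

Releasing terminals makes a sketch grow. We now show how to reduce its size to $O(k^2+1)$, where $k$ is the number of edges leaving $Q$. The idea is to keep only shortest walks, one for each pair of boundary faces and each label modulo a constant. This is correct provided that the lengths are first shifted by a central point.

Assume that the frame has exactly one root in each component of $G[Q]$. A circulation is *outer* if it uses only outer darts. Let $\Theta$ be the polyhedron of Section 2.3 for the subgraph of $G^*$ formed by all outer darts.

By Lemma 3.2(i), an outer circulation with label zero is an $\emptyset$-circulation. By Lemma 3.1 and (2), its length is positive unless the circulation is zero. In particular, (1) shows that $\Theta$ is nonempty. Fix a central point $\theta$ of $\Theta$, and put

$$N=\kappa+2.$$

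### 4.1. *Labels Modulo a Constant*

**LEMMA 4.1.** *Let $z^*$ be an optimal $X$-circulation. Let $z$ be an integral circulation that agrees with $z^*$ on the inner darts and satisfies*

$$h(z)\equiv h_X \pmod N,\qquad \ell_\theta(z)\le\ell_\theta(z^*).$$

*Then $z$ is an optimal $X$-circulation.*

*Proof.* Write $h(z)=h_X+Ny$. If $y=0$, the claim follows from Lemma 3.2(i) and (2). Suppose that $y\ne0$. We shall show that $\ell_\theta(z)>\ell_\theta(z^*)$.

Removing one unit from both darts of an edge preserves the label and decreases the length. We may therefore assume that $z$ never uses both darts of an edge. The inner darts are unaffected by this.

*Splitting $z$ into levels.* Take $p$ as in Lemma 3.2(ii). For $0\le j<N$, let $\chi_j(x)=\lceil(x-j)/N\rceil$. For integers $x'\le x$, the difference $\chi_j(x)-\chi_j(x')$ counts the integers in $[x',x)$ that are congruent to $j$ modulo $N$. Define

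$$z_j(u,v)=\chi_j(p(u))-\chi_j\bigl(p(u)-z(u,v)\bigr).$$

Then $z_j\ge0$ and $z=z_0+\dots+z_{N-1}$.

Since $\chi_j(x+N)=\chi_j(x)+1$, we may replace $p(u)$ in this definition by any integer $x\equiv p(u)$. Considering separately the cases $\bar z(u,v)\ge0$ and $\bar z(u,v)<0$, we obtain

$$\bar z_j(u,v)=\chi_j(x)-\chi_j\bigl(x-\bar z(u,v)\bigr).$$

As $x-\bar z(u,v)\equiv p(v)$, this identity telescopes. For every walk $W$ starting at $u$ and every $x\equiv p(u)$,

$$\bar z_j(W)=\chi_j(x)-\chi_j\bigl(x-\bar z(W)\bigr). \tag{3}$$

Applied to the facial walks, (3) shows that each $z_j$ is a circulation. For $i\le g$ it gives $\bar z_j(W_i)=y_i$. For the walk from $q_i$ to $q_0$, with $x=1_X(q_i)$, it gives

$$\bar z_j(W_{g+i})=y_{g+i}+\chi_j(1_X(q_i))-\chi_j(1_X(q_0)).$$

Now $\chi_j(0)=0$ for all $j$, while $\chi_j(1)$ is 1 for $j=0$ and 0 otherwise. Hence

$$h(z_0)=h_X+y,\qquad h(z_1)=\dots=h(z_{N-1})=y.$$

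An inner dart used by $z$ goes from $X$ to $Q-X$ and carries one unit, and the same values of $\chi_j$ show that this unit belongs to $z_0$. Thus $z_1,\dots,z_{N-1}$ are outer.

*Exchanging the levels.* Let $z^+$ and $z^-$ be outer circulations of least length with labels $y$ and $-y$, respectively. They exist because $z_1$ and its reverse have these labels and $\Theta$ is nonempty. By (1),

$$\ell_\theta(z^\pm)=\max_{\theta'\in\Theta}\ \pm(\theta'-\theta)\cdot y .$$

Centrality gives $\ell_\theta(z^-)\le\kappa\,\ell_\theta(z^+)$. Moreover, $z^++z^-$ is a nonzero outer circulation with label zero, so $\ell_\theta(z^+)+\ell_\theta(z^-)>0$. It follows that $\ell_\theta(z^+)>0$.

By Lemma 3.2(i), $z_0+z^-$ is an $X$-circulation. Therefore $\ell_\theta(z_0)+\ell_\theta(z^-)\ge\ell_\theta(z^*)$, and

$$\ell_\theta(z)\ \ge\ \ell_\theta(z^*)-\ell_\theta(z^-)+(N-1)\,\ell_\theta(z^+)\ \ge\ \ell_\theta(z^*)+\ell_\theta(z^+)\ >\ \ell_\theta(z^*).$$

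This contradicts the hypothesis. ∎

### 4.2. *The Construction*

We first find a central point. On the sphere, the sketch itself contains the necessary information.

**LEMMA 4.2.** *If the lengths and labels of all darts are known, a central point of $\Theta$ can be found in $\tilde O(n)$ time. If $g=0$, one can be found from a sketch of size $m$ in $\tilde O(m+|Q|)$ time.*

*Proof.* Let $\Lambda$ be the linear span of the labels of outer cycles. It can be computed from the fundamental cycles of a spanning forest of the outer part of $G^*$. We have $\Theta=(\Theta\cap\Lambda)+\Lambda^\perp$. The set $\Theta\cap\Lambda$ is bounded, because the reverse of a cycle is a cycle with the opposite label. A central point of $\Theta\cap\Lambda$ is central in $\Theta$, and Lemma 2.3 and Fact 2.1 find one.

On the sphere, a simple cycle of $G^*$ is either a pair of opposite darts or the set of darts leaving some $S\subseteq V$. A cycle of the first kind imposes no constraint. An outer cycle of the second kind is an $X$-circulation, where $X=S\cap Q$ is a union of components of $G[Q]$. Conversely, for every such $X$ an optimal $X$-circulation is outer. So $\Theta$ is defined by the $O(1)$ inequalities

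$$\theta\cdot h_X\le F_Q^\varepsilon(X)-1_X(q_0)F(V),$$

one for each union $X$ of components. Lemma 3.4 computes their right-hand sides. The vectors $h_X$ include all unit vectors and their negatives, so $\Theta$ is a polytope and Lemma 2.3 applies. ∎

**THEOREM 4.1.** *Under the assumptions of Section 3, suppose that $k$ edges leave $Q$. Given a sketch of size $m$ and a central point of $\Theta$, we can compute a sketch of size $O(k^2+1)$ in $\tilde O(m^2+k^2+1)$ time.*

*Proof.* Call a face a *portal* if it is incident with an edge leaving $Q$. There are at most $2k$ portals. A face incident with both an inner and an outer edge is a portal, since its boundary passes from an inner edge to an outer edge at some terminal.

Let $D$ be the directed graph formed by the arcs of the given sketch. Its cycles are outer circulations, so none is negative under $\ell_\theta$. For each $\eta\in\mathbb Z_N^d$, keep the following walks of $D$, whenever they exist:

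- for each ordered pair of portals, an $\ell_\theta$-shortest walk between them whose label is congruent to $\eta$;
- one $\ell_\theta$-shortest closed walk whose label is congruent to $\eta$.

These are at most $N^d(4k^2+1)$ walks. To find them, form the graph on the pairs $(x,\eta)$ in which each arc $e$ of $D$ from $x$ to $x'$ leads from $(x,\eta)$ to $(x',\eta+h(e))$. It has $O(m)$ arcs and no negative cycle. One run of the Bellman–Ford algorithm and $O(m)$ runs of Dijkstra's algorithm give all shortest paths. For each kept walk we record its unshifted length and its integer label.

It remains to check the sketch property. Fix $X$, and let $z^*$ be an optimal $X$-circulation that is a sum of inner darts and a multiset of arcs of $D$. This multiset enters and leaves every non-portal face equally often. It therefore decomposes into walks between portals and closed walks.

Replace each walk between portals by the kept walk with the same ends and the same label modulo $N$. Replace each closed walk by the kept closed walk with the same label modulo $N$. The resulting circulation satisfies the hypotheses of Lemma 4.1, so it is an optimal $X$-circulation. ∎

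## 5. NETWORKS ON SURFACES

We now compute the cut tables at all pairs of small vertex sets. We descend through the pairs of regions of a connected division, releasing terminals and reducing the sketch as the regions shrink. There are $O(n^2/r^2)$ pairs of regions of size $O(r)$, so we can afford to spend $\tilde O(r^2)$ time on each.

**THEOREM 5.1.** *Let $G$ be a connected $n$-vertex network of bounded degree, with integer capacities and biases of absolute value at most $U$, cellularly embedded in a surface of fixed Euler genus $g$. Let $V$ be partitioned into cells, each inducing a connected subgraph of bounded size. Then the cut tables $F_{C\cup C'}$ for all pairs of cells $C,C'$ can be computed in expected time $T_g(n)$.*

*Proof.* Suppose first that the surface is orientable. Apply Lemma 2.4 to the graph obtained by contracting the cells, and regard the parts as subsets of $V$.

For each $r$ and each pair $R_1,R_2\in\mathcal P_r$, possibly equal, we compute a *state* for $Q=R_1\cup R_2$. A state describes a $Q$-balanced bias whose cut table at $Q$ differs from the original one by a known additive constant. It consists of this constant and a sketch for $Q$ under that bias. At level $r^*$ we have $Q=V$, the original bias, and the empty sketch.

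*One step.* Let $Q'$ be the union of a pair at level $r$, and let $Q$ be the union of the parts of $\mathcal P_{4r}$ that contain its two members. Every component of $G[Q]$ meets $Q'$. Starting from a copy of the state for $Q$, do the following.

1. Pass to a frame with one root in each component of $G[Q']$, by Lemma 3.3.
2. Release the vertices of $Q-Q'$ in order of decreasing distance from $Q'$ in $G[Q]$. Update the additive constant as in Lemma 2.2.
3. Reduce the sketch, by Lemma 4.2 and Theorem 4.1.

The order in Step 2 keeps every remaining terminal connected to a root, so Lemma 3.5 applies throughout.

At level 1 the set $Q$ has bounded size, and $O(1)$ applications of Lemma 3.4 give its whole cut table. Every two cells lie in one such $Q$, and their table is obtained by minimizing over the other terminals.

*The sphere.* After Step 3, a sketch at level $r$ has size $O(r)$. Step 2 therefore performs $O(r)$ releases on sketches of size $O(r)$, and Step 3 takes $\tilde O(r^2)$ time. Each of the $O(\log n)$ levels costs $\tilde O(n^2)$.

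*Other orientable surfaces.* Let $\rho=\Theta(n^{1/3})$ be a power of 4. We perform Step 3 only at levels $r\ge\rho$, and at these levels a state also holds the lengths and labels of all darts.

These are updated once per pair. The darts that are inner for $Q$ are maintained individually during Steps 1 and 2. To all other darts we apply the composition of the linear maps of Lemma 3.3. A pair at level $r\ge\rho$ thus costs $\tilde O(r^2+n)$, and these levels cost $\tilde O(n^2+n^3/\rho^2)$ in all.

Below level $\rho$, a sketch consists of the sketch of its ancestor at level $\rho$ and some darts that were inner for that ancestor. Its size is $O(\rho)$. A pair at level $r<\rho$ therefore costs $\tilde O(r\rho)$. These levels, together with the final evaluations, cost $\tilde O(n^2\rho)$. The total is $\tilde O(n^{7/3})$.

*Sizes of numbers.* Once $v$ is released, balance gives $F(\{v\})\ge0$ and $F(V-v)\ge F(V)$. So $|b(v)|$ is at most the total capacity of the darts at $v$.

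Along a chain of states, each vertex is released at most once. The roots are changed once per level, apart from the temporary frames of Lemma 3.4, which are discarded. A change of roots multiplies the largest label of a dart by $O(1)$ and adds $O(1)$. A walk kept in Theorem 4.1 consists of $O(n)$ walks of the previous sketch. Since there are $O(\log n)$ levels, all lengths and labels are bounded by $n^{O(\log n)}U$. Lengths are integer multiples of $\varepsilon$, so all numbers have $\tilde O(1)$ bits.

*Nonorientable surfaces.* Let $\hat G$ be the lift of $G$ to the orientable double cover, with the same capacities and biases on both sheets. It is connected, and the cover has Euler genus $2g-2$. In particular, the cover is a sphere when $g=1$. Writing $\hat X$ for the preimage of $X$, we claim that

$$\hat F_{\hat Q}(\hat X)=2F_Q(X).$$

Lifting a minimizing set gives one inequality. For the other, let $S$ attain the left-hand side, and let $S'$ be its image under the exchange of sheets. Then $S'$ attains it too, and by submodularity so does $S\cap S'$. This last set is the preimage of a subset of $V$, which proves the claim.

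Now run the algorithm on $\hat G$, using the preimages of the sets $R_1\cup R_2$. Each preimage has at most four components. Each component of $\hat G[\hat Q]$ meets $\hat Q'$, because it projects onto a component of $G[Q]$. The analysis is unchanged. ∎

## 6. APICES AND CLIQUE-SUMS

We now turn to general decompositions. Once the side of each apex is fixed, its edges become biases, and whatever is attached along a clique becomes a small gadget. Theorem 5.1 then handles each node of the decomposition, and the results are combined along the tree. The first lemma makes room for the gadgets.

**LEMMA 6.1.** *A $(g,a)$-decomposition can be converted in $O(n^2)$ time into a $(g,a+6g+4)$-decomposition in which every nonempty $H_j$ is connected, contains no $K_4$, and is embedded so that each of its triangles bounds a face.*

*Proof.* Consider one node. While $H_j$ has a noncontractible triangle, make its three vertices apices, cut the surface along it, and close the new boundaries with disks. Each cut either lowers the total Euler genus or splits a surface into two surfaces of positive Euler genus. So there are at most $2g$ cuts, and afterward every triangle bounds a disk.

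Split the node into one node for each component of $H_j$, each containing all the apices. Next, whenever a triangle has vertices on both of its sides, split the node into two adjacent nodes, one for each side. Both keep the triangle and the apices, and in each of them the discarded side is replaced by a disk. If a side of a triangle has no vertices, simply replace that side by a disk.

In each split, every clique lies within one of the new nodes, so the old neighbors can be reattached. At the end every triangle bounds a face. If some $H_j$ now contains a $K_4$, its four triangular faces form a closed surface. Then $H_j=K_4$, and we make its vertices apices.

A graph of bounded genus has linearly many triangles. Each is examined $O(g+1)$ times, in linear time. This bounds the running time and the number of new nodes. ∎

The gadgets are supplied by the following result of Billionnet and Minoux [5]; see also [19].

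*Fact 6.1.* Every integer-valued submodular function on the subsets of a set $K$ with $|K|\le3$ is, up to an additive constant, the cut table at $K$ of a network with at most one further vertex. The capacities and biases are integers, obtained from the values of the function by $O(1)$ additions, subtractions, and comparisons.

Assume that the decomposition is as in Lemma 6.1. Assign each edge of $G$ to one node whose bag contains both of its ends. For $S\subseteq B_j$, let $c_j(S)$ be the capacity of the darts that leave $S$ and are assigned to $j$. Let $m_j$ be $|B_j|$ plus the number of neighbors of $j$.

**LEMMA 6.2.** *For each neighbor $k$ of a node $j$, let $M_k$ be an integer-valued submodular function on the subsets of $A_{jk}$, with values $O(nU)$. For $S\subseteq B_j$ put*

$$\Psi(S)=c_j(S)+\sum_kM_k(S\cap A_{jk}).$$

*In time $T_g(m_j)$ we can compute, for all neighbors $k,k'$ and all $Z\subseteq A_{jk}\cup A_{jk'}$, the minimum of $\Psi(S)$ subject to $S\cap(A_{jk}\cup A_{jk'})=Z$.*

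*Proof.* Try each of the $O(1)$ choices for the set of apices in $S$. For a fixed choice, $\Psi$ is a constant plus a sum of submodular functions, each depending on one clique of $H_j$. Add up the functions that belong to the same clique. If $H_j$ is empty, there is nothing more to do.

Otherwise, give the edges of $H_j$ capacity zero and its vertices bias zero. For each nonempty clique $K$, build the network of Fact 6.1 on fresh copies of the vertices of $K$, and make it complete by adding edges of capacity zero. Join each copy to its original by an edge of *large* capacity in both directions. Here large means exceeding the sum of all gadget capacities and absolute biases.

Each gadget is planar with the copies on its outer face. It can therefore be drawn beside its vertex, beside its edge, or inside its triangular face. Finally, replace each original vertex by a path of edges of large capacity, distributing its incident edges along the path in their cyclic order so that the degrees become bounded. Replacing any non-disk faces by disks makes the embedding cellular without increasing the Euler genus.

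The resulting network is connected and has $O(|B_j|)$ vertices. Take each gadget as a cell, and each other vertex as a cell by itself, and apply Theorem 5.1.

A prescription $Z$ that is consistent with the choice of apices fixes the copies in at most two gadgets. A minimum cut under this prescription separates no edge of large capacity. Up to the known constants, its value is therefore the required minimum for this choice of apices. ∎

We can now prove the main result.

**THEOREM 6.1.** *Fix $g$ and $a$. Let $G$ be a directed $n$-vertex network with integer capacities at most $U$, given with a $(g,a)$-decomposition. The APMC problem for $G$ can be solved in expected time $\tilde O(n^2)$ if $g\le1$, and in expected time $\tilde O(n^{7/3})$ otherwise.*

*Proof.* Apply Lemma 6.1. For each vertex $v$, attach a new leaf with bag $\{v\}$ to a node whose bag contains $v$. We still have $\sum_jm_j=O(n)$.

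For adjacent nodes $j,k$, let $M_{jk}$ be the cut table at $A_{jk}$ of the subnetwork formed by the bags and assigned edges on $k$'s side of the tree. The two sides have no common edge and share only the vertices of $A_{jk}$. Hence

$$F_{A_{jk}}=M_{jk}+M_{kj}. \tag{4}$$

Root the tree and process it from the leaves upward. At a node $j$ with parent $i$, apply Lemma 6.2 with $M_{jk}$ for each child $k$ and with the zero function for $i$. This gives $M_{ij}$.

Next process the tree from the root downward. When $j$ is reached, $M_{jk}$ is known for all of its neighbors $k$. Lemma 6.2 then gives the cut tables of the whole network at $A_{jk}\cup A_{jk'}$, for all neighbors $k,k'$. In particular, (4) gives $M_{kj}$ for each child $k$. The two passes take $O(\sum_jT_g(m_j))=T_g(n)$ time.

Now fix a source $s$. Let $F^s_A$ be defined like $F_A$, with the additional requirement $s\in S$, and with the value $\infty$ if this is impossible. We traverse the tree away from the leaf of $s$ and compute $F_A^s$ for every adhesion set $A$. For the first one, $A=\{s\}$, we have $F_A^s(\{s\})=F_A(\{s\})$ and $F^s_A(\emptyset)=\infty$.

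Let $A$ and $A'$ be consecutive adhesion sets on a path leading away from this leaf. The vertex $s$ lies on the near side of $A$, and the set $A'$ lies on the far side. Once $S\cap A$ is fixed, the two sides are minimized independently. Hence, for $Z\subseteq A\cup A'$,

$$F^s_{A\cup A'}(Z)=F_{A\cup A'}(Z)+F_A^s(Z\cap A)-F_A(Z\cap A).$$

Minimizing over the vertices of $A-A'$ gives $F^s_{A'}$ with $O(1)$ arithmetic operations.

At the leaf of a vertex $t\ne s$, the entry $F^s_{\{t\}}(\emptyset)$ is the value of an $s$-$t$ min-cut. Each source takes $O(n)$ operations, and the theorem follows. ∎

For fixed $a$, a set of at most $a$ vertices whose deletion leaves a planar graph can be found in linear time if one exists [17]. The same holds for an embedding in a fixed surface [23]. Either gives a decomposition with a single node.

**COROLLARY 6.1.** *For directed networks with integer capacities at most $U$, and with no decomposition or embedding supplied, the APMC problem can be solved*

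(i) *in expected time $\tilde O(n^2)$ if the network becomes planar after the deletion of a fixed number of vertices;*

(ii) *in expected time $\tilde O(n^{7/3})$ if the network embeds in a fixed surface.*

*Remark.* A submodular binary energy with unary and pairwise integer terms is, up to a constant, a function $F$ as in Section 2.1. After splitting vertices of large degree, Theorem 5.1 therefore computes all pairwise min-marginals of such an energy on a planar graph in $\tilde O(n^2)$ expected time.

## 7. CLOSING REMARKS

We have shown that, for integer capacities, the directed APMC problem remains near-quadratic when planar networks are extended by a fixed number of apices and by given clique-sums. On every fixed surface it is truly subcubic.

We have not obtained a near-quadratic bound for Euler genus 2 or more. The only obstacle is Lemma 4.2. On such surfaces the cycles that define $\Theta$ need not be cuts, so we compute the central point from the whole network. If it could be found in $\tilde O(r^2)$ time for each pair at level $r$, then Theorem 6.1 would give $\tilde O(n^2)$ for every fixed $g$.

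Our methods do not handle vortices, and so they do not cover all proper minor-closed classes. Whether the APMC problem is truly subcubic on every such class remains open.
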